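# Probable convergence curves for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every nonincreasing sequence is the residual history of (full) GMRES for some linear system, so the first steps of a run seem to imply nothing about the later ones. It is shown that this changes when the initial residual is random. Let $A$ be any square matrix and let $r_0=\bar r+\sigma g$ with a standard complex Gaussian vector $g$. Then in exact arithmetic, for each $n$ and with probability at least $1-\delta$,

$$\|r_{m+n}\|\le 2.3\,\sqrt{\frac{n+1}{\delta}}\;\frac{\|r_n\|}{\sigma}\,\|r_m\|\quad\text{for all } m\ge 0 .$$

No quantity depending on $A$ enters the constant. The bound holds for all shifts of $A$ simultaneously, and in this form the constant is optimal up to an absolute factor for $\delta\le 1/2$. Conversely, up to factors polynomial in the number of steps, the inequality is the only restriction on the curves that GMRES can follow with high probability. Versions are given for real distributions and, in terms of $\|A^{-1}\|$, for random initial guesses. For a nonsingular matrix and a random start, the early spectral gap that Liesen proposed as a heuristic predictor is shown to yield rigorous bounds on the later residual norms.

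**Key words.** linear systems, GMRES method, convergence analysis, nonnormal matrices, random initial residual, smoothed analysis

**AMS Subject Classifications.** 65F10, 15A60, 31C10, 68W20

## 1 Introduction

The GMRES method of Saad and Schultz [20] solves a linear system

$$A\hat x=b,\qquad A\in\mathbf C^{N\times N},\ b\in\mathbf C^N, \tag{1.1}$$

by minimizing the residual norm over a growing sequence of Krylov spaces. After $n$ steps of a run, one would like to know how many more will be needed. Liesen [15] derived bounds that depend on the initial guess, approximated them from the first steps, and formulated a heuristic for predicting the rest of the iteration. The known theory speaks against such predictions. Greenbaum, Pták and Strakoš [10] showed that every nonincreasing convergence curve can occur. Carpentieri [2] recently showed that an apparent stabilization of Liesen's indicator does not certify its final value.

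These negative results choose the initial residual together with the matrix. We leave the matrix arbitrary and give the initial residual a random component. This leads to three results.

First, the residual norms are then submultiplicative up to an explicit factor, with high probability (Theorem 5.2). For a Gaussian initial residual, every block of $n$ consecutive steps gains as many digits as the first $n$ steps did, less $O(\log (N/\delta))$ digits, where $\delta$ is the failure probability. The matrix may be nonnormal, defective or singular.

Second, there is essentially no other restriction. For every convergence curve we determine, up to a factor polynomial in its length, the largest Gaussian perturbation of the initial residual under which the curve can persist (Theorem 6.4). This is a probabilistic counterpart of the theorem that any curve is possible.

Third, the optimistic half of Liesen's heuristic has a rigorous form for nonsingular matrices and random starts (Theorem 7.2). The gap observed at step $n$ bounds the later rate of convergence. If it exceeds an explicit threshold, then the final gap is at least $1/n$.

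Section 2 states the two algebraic facts that we need, and Section 3 discusses earlier work. Section 4 contains estimates for polynomials of random vectors. The three results are proved in Sections 5, 6 and 7. Examples follow in Section 8 and concluding remarks in Section 9.

We assume exact arithmetic. By $\pi_n$ we denote the set of polynomials $p$ with $\deg p\le n$ and $p(0)=1$, and $K_n(A,v):=\operatorname{span}\{v,Av,\dots,A^{n-1}v\}$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and $\kappa(A):=\|A\|\|A^{-1}\|$. A standard complex Gaussian vector has independent entries with density $\pi^{-1}e^{-|z|^2}$.

## 2 Two properties of the GMRES residual norms

For $v\in\mathbf C^N$ and $n\ge0$ we define

$$\rho_n(v):=\min_{p\in\pi_n}\|p(A)v\|=\operatorname{dist}\bigl(v,AK_n(A,v)\bigr).$$

Given $r_0=b-Ax_0$, the $n$th GMRES residual is $r_n=p_n(A)r_0$, where $p_n\in\pi_n$ attains this minimum for $v=r_0$. Thus $r_n$ is defined for all $n\geq 0$, also for singular $A$, and $\|r_n\|=\rho_n(r_0)$ is nonincreasing in $n$.

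**Lemma 2.1** *If $q$ is a polynomial of degree at most $m$, then*

$$\rho_n(q(A)v)\ \ge\ |q(0)|\,\rho_{m+n}(v).$$

*Proof.* If $q(0)\neq0$ and $p\in\pi_n$, then $pq/q(0)\in\pi_{m+n}$. □

For $1\le k\le N$ let $V_k(v)$ be the vector of all $k\times k$ minors of the Krylov matrix $[v,Av,\dots,A^{k-1}v]$, and let $V_0(v):=1$. The entries of $V_k(v)$ are polynomials in $v$ of degree at most $k$. The next lemma is classical.

**Lemma 2.2** *Let $\mu$ be the degree of the minimal polynomial of $A$.*

*(a) For $0\le n<N$ and all $v$, $\ \|V_{n+1}(v)\|=\rho_n(v)\,\|V_n(Av)\|$.*

*(b) The map $V_k$ does not change when $A$ is replaced by $A-zI$.*

*(c) If $k\le\mu$, then $V_k$ does not vanish identically.*

*Proof.* By the Cauchy–Binet formula, $\|V_k(v)\|$ is the volume of the parallelepiped spanned by $v,\dots,A^{k-1}v$. Hence (a) says that volume equals height times base. A shift multiplies the Krylov matrix from the right by a unit triangular matrix, which gives (b). For (c), take a vector whose minimal polynomial equals that of $A$. □

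## 3 A review of results on predicting GMRES

The standard bounds use the eigenvalues and eigenvectors [20], the pseudospectra [16] or the field of values [1] of $A$. They all estimate the ideal GMRES value $\min_{p\in\pi_n}\|p(A)\|$. This value is obviously submultiplicative in $n$, but a run does not reveal it. It may exceed the worst actual residual norm [9], even by an arbitrarily large factor [22]. Embree [7] inserts pseudospectra computed during the run into the bounds, and notes that the results are then estimates and no longer bounds.

Actual residual norms obey no restriction other than monotonicity. This is so for unitary matrices [11, 5] and for matrices with any prescribed nonzero eigenvalues [10].

We next recall the approach of [15]. Let $A$ be nonsingular, and suppose that GMRES with the initial residual $v$ terminates at step $d$. For $k<d$, the $(k+1)\times k$ Hessenberg matrix of the Arnoldi process started with $v$ has a QR-decomposition with unitary factor $Q_k=G_1\cdots G_k$. Here $G_j$ is a rotation in the coordinates $j$ and $j+1$ with the block

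$$\begin{bmatrix}c_j&-\overline s_j\\ s_j&c_j\end{bmatrix},\qquad c_j\ge0,\qquad |s_j|=\frac{\rho_j(v)}{\rho_{j-1}(v)} . \tag{3.1}$$

Let $\phi_k$ be the largest angle between neighboring eigenvalues of $Q_k$, and let $\gamma_k:=1/\cos(\phi_k/4)$. The matrix $Q_n$ is unreduced upper Hessenberg, and its first $n$ columns span the range of the Arnoldi matrix. Therefore $\rho_n(v)/\|v\|=\min_{p\in\pi_n}\|p(Q_n)e_1\|$. Liesen's estimate $\min_{p\in\pi_n}\|p(Q_n)\|\le4/(\gamma_n^n-1)$ for unitary matrices [15, Lemmas 5.5 and 5.7] now gives

$$\frac{\rho_n(v)}{\|v\|}\le\min\Bigl\{1,\frac{4}{\gamma_n^n-1}\Bigr\}\le5\gamma_n^{-n}. \tag{3.2}$$

Liesen takes $v=Ar_0$ and bounds the whole run in terms of $\kappa(A)$ and the final gap $\phi:=\phi_{d-1}$. According to his Heuristic 6.2, gaps $\phi_n$ that stay large early in the run announce good convergence later. Carpentieri [2] proved that the normalization $c_j\ge0$ maximizes the gap. For given $d$, he also found the exact interval of final gaps that are compatible with the observed steps. His results show that substituting $\phi_n$ for $\phi$ does not give a guaranteed bound.

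Random starting vectors are well understood for Hermitian matrices [14]. For a diagonalizable matrix one can bound the eigencomponents of a random vector from below, at the price of the condition number of the eigenvectors; cf. [4] for the Arnoldi process. The idea that the polynomial of one run is good for other vectors underlies the methods in [17, 8]. Chen, Greenbaum and Trogdon [3] analyze GMRES when the matrix itself is random. Our setting is a smoothed analysis in the sense of [21] in which only the initial residual is perturbed. We know of no earlier published bound on later residual norms in terms of earlier ones that holds uniformly over all matrices, apart from monotonicity.

## 4 Mean values of logarithms of polynomials

In this section $\xi$ is a standard complex Gaussian number, and $h$ and $y$ are standard complex Gaussian vectors. They are independent of each other and of all other random variables. We have $\mathbb E\log|\xi|=-\log\beta$, where $\beta=1.3345\ldots$ is the exponential of half of Euler's constant. Consequently, every vector $a$ satisfies

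$$\log\|a\|=\mathbb E\log|y^Ha|+\log\beta . \tag{4.1}$$

We also use Jensen's formula,

$$\frac1{2\pi}\int_0^{2\pi}\log|Re^{i\theta}-z|\,d\theta=\log\max\{R,|z|\}. \tag{4.2}$$

Let $f\not\equiv0$ be a polynomial of degree at most $k$ in one variable, and let $J(R)$ be the mean of $\log|f|$ over the circle of radius $R$ about the origin. Factoring $f$, we obtain from (4.2)

$$\log|f(0)|\le J(1),\qquad J(R)\le J(1)+k\log R\quad\text{for } R\ge1 . \tag{4.3}$$

In the following, $F:\mathbf C^N\to\mathbf C^M$ is a map with polynomial entries. The positive part of $\log\|F\|$ is integrable with respect to any Gaussian measure, which justifies the changes in the order of Gaussian integrations below.

**Lemma 4.1** *If $F(z)\ne0$ and $\tau>0$, then every unit vector $w$ satisfies*

$$\log\|F(z)\|\ \le\ \mathbb E\log\|F(z+\tau\xi w)\|\ \le\ \mathbb E\log\|F(z+\tau h)\| . \tag{4.4}$$

*Proof.* By (4.1) and the first inequality in (4.3), all vectors $z'$ and $u$ satisfy

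$$\log\|F(z')\|\le\frac1{2\pi}\int_0^{2\pi}\log\|F(z'+e^{i\theta}u)\|\,d\theta .$$

Since $\xi$ and $e^{i\theta}\xi$ have the same distribution, the choice $z'=z$, $u=\tau\xi w$ gives the first inequality in (4.4). For the second one, realize $h$ as $\xi w+h'$, where $h'$ is an independent standard complex Gaussian vector in $w^\perp$. Then choose $z'=z+\tau\xi w$ and $u=\tau h'$. □

The right hand side of (4.4) does not depend on $w$. We may therefore use directions $w$ that depend on $z$ in any way. For $F(z)\neq0$ we define

$$X_\tau(z):=\mathbb E\log\|F(z+\tau h)\|-\log\|F(z)\|\ \ge 0 . \tag{4.5}$$

We estimate $X_\tau(g)$ for three types of random vectors $g$:

- **(C)** $g$ is a standard complex Gaussian vector;
- **(R)** $g$ is a standard real Gaussian vector;
- **(D)** $g$ has independent real entries, each with a density bounded by one.

If $F\not\equiv0$, then $F(g)\ne0$ almost surely in each case.

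**Lemma 4.2** *If $F\not\equiv0$ has degree at most $k$, then*

$$\mathbb E\,X_\tau(g)\le\begin{cases}k\tau^2/2&\text{in case (C)},\\ k\tau/\sqrt2&\text{in case (R)},\\ \sqrt\pi\,Nk\tau&\text{in case (D)}.\end{cases}$$

*Proof.* By (4.1), the function $X_\tau$ for $F$ is the mean over $y$ of the corresponding functions for $y^HF$. Hence we may assume that $F$ is scalar. In the cases (C) and (R) the number $\mathbb E\log|F(g)|$ is finite. This follows by factoring $F$ in one variable at a time, since $\mathbb E\log|g_i-z|$ is bounded below uniformly in $z$.

(C) Let $R:=(1+\tau^2)^{1/2}$. For every $\theta$, the vector $Re^{i\theta}g$ is distributed as $g+\tau h$, and $e^{i\theta}g$ is distributed as $g$. We apply (4.3) to $f(\zeta):=F(\zeta g)$ and take expectations. This gives $\mathbb EX_\tau(g)\le k\log R\le k\tau^2/2$.

(R) Let $g'$ be an independent copy of $g$, and put

$$z(\zeta):=\frac{\zeta+\zeta^{-1}}2\,g+\frac{\zeta-\zeta^{-1}}{2i}\,g' .$$

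For real $\eta$ and $\theta$,

$$z(e^{\eta+i\theta})=\cosh\eta\,(g\cos\theta+g'\sin\theta)+i\sinh\eta\,(g\sin\theta-g'\cos\theta).$$

The two vectors in parentheses are independent standard real Gaussian vectors. Thus $z(e^{i\theta})$ is distributed as $g$. If $\sinh\eta=\tau/\sqrt2$, then $z(e^{\eta+i\theta})$ is distributed as $g+\tau h$. The function $f(\zeta):=\zeta^kF(z(\zeta))$ is a polynomial of degree at most $2k$. Applying (4.3) with $R=e^\eta$ and taking expectations, we find

$$k\eta+\mathbb EX_\tau(g)\le2k\eta .$$

The claim follows from $\eta\le\sinh\eta$.

(D) We add the entries of $\tau h$ one at a time. This writes $X_\tau(g)$ as a sum of $N$ nonnegative increments. In the $i$th increment, fix all variables except $g_i$ and $h_i$. As a function of its $i$th argument, $F$ is almost surely a nonzero polynomial with at most $k$ zeros. By (4.2), a zero $z$ contributes $\mathbb E\log^+(\tau|h_i|/|g_i-z|)$. Since $\int_{\mathbf R}\log^+(t/|x-z|)\,dx\le2t$, this contribution is at most $2\tau\,\mathbb E|h_i|=\sqrt\pi\,\tau$. □

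**Remark 4.3** That a polynomial changes little near a Gaussian point, with constants depending only on its degree, is known from work of Kane [13] and of O'Donnell, Servedio and Tan [18]. The rotation of a pair of Gaussian vectors in case (R) is a device from that literature. Lemma 4.1 expresses the plurisubharmonicity of $\log\|F\|$; see [19] for the underlying facts in one variable.

## 5 Bounds on later residual norms in terms of earlier ones

**General assumptions.** The matrix $A\in\mathbf C^{N\times N}$, a vector $\bar r\in\mathbf C^N$ and a nonsingular matrix $S\in\mathbf C^{N\times N}$ are fixed. The initial residual is

$$r_0=\bar r+Sg, \tag{5.1}$$

where $g$ is of type (C), (R) or (D). For $n\ge0$ and $0<\delta<1$ we define

$$C_{n,\delta}:=\begin{cases}2.3\,\sqrt{(n+1)/\delta}&\text{in case (C)},\\ 2.6\,(n+1)/\delta&\text{in case (R)},\\ 6.5\,N(n+1)/\delta&\text{in case (D)}.\end{cases}$$

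The idea of the proof is to move the initial residual along the complex line $r_0+tr_m$. If GMRES is slow between the steps $m$ and $m+n$, then $\rho_n$ grows quickly along this line, by Lemma 2.1. Lemma 2.2 turns this into growth of the polynomial map $V_{n+1}$, which is improbable by Lemma 4.2. The first two steps are deterministic.

**Lemma 5.1** *Let $0\le n<N$ and $F(z):=V_{n+1}(\bar r+Sz)$. Suppose that $F(g)\ne0$, and define $X_\tau$ by (4.5). Then for all $\tau>0$ and $m\ge0$,*

$$\|r_{m+n}\|\le\frac{\beta\,e^{X_\tau(g)}}{\tau}\,\|r_n\|\,\|S^{-1}r_m\| . \tag{5.2}$$

*Proof.* We may assume that $r_{m+n}\ne0$, and hence that $r_m\neq0$. Let $\ell:=\|S^{-1}r_m\|$ and $w:=S^{-1}r_m/\ell$. For $t\in\mathbf C$ we consider

$$v(t):=\bar r+S(g+tw)=\Bigl(I+\frac t\ell\,p_m(A)\Bigr)r_0 .$$

Lemma 2.1 gives $\rho_n(v(t))\ge|1+t/\ell|\,\|r_{m+n}\|$. With Lemma 2.2(a) we obtain

$$\log\|F(g+tw)\|\ \ge\ \log\|r_{m+n}\|+\log|1+t/\ell|+\log\|V_n(Av(t))\| . \tag{5.3}$$

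We put $t=\tau\xi$ and take the expectation over $\xi$, keeping $g$ fixed. By the second inequality in (4.4) and Lemma 2.2(a), the expectation of the left hand side is at most

$$X_\tau(g)+\log\|F(g)\|=X_\tau(g)+\log\|r_n\|+\log\|V_n(Ar_0)\| .$$

All these terms are finite, because $F(g)\neq0$. On the right hand side of (5.3), formula (4.2) gives

$$\mathbb E\log|1+\tau\xi/\ell|\ \ge\ \mathbb E\log|\tau\xi/\ell|=\log\frac{\tau}{\beta\ell}.$$

The first inequality in (4.4), applied to $z\mapsto V_n(A(\bar r+Sz))$, gives

$$\mathbb E\log\|V_n(Av(\tau\xi))\|\ge\log\|V_n(Ar_0)\| .$$

The terms $\log\|V_n(Ar_0)\|$ cancel, and (5.2) follows. □

We can now prove our main result.

**Theorem 5.2** *Under our general assumptions, let $n\ge0$ and $0<\delta<1$. Then with probability at least $1-\delta$,*

$$\|r_{m+n}\|\le C_{n,\delta}\,\|r_n\|\,\|S^{-1}r_m\|\quad\text{for all } m\ge0 . \tag{5.4}$$

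*On the same event, (5.4) holds for the GMRES residuals of every shifted matrix $A-zI$, $z\in\mathbf C$, with the same initial residual $r_0$.*

*Proof.* Let $\mu$ be the degree of the minimal polynomial of $A$. We put $k:=\min\{n+1,\mu\}$ and $F(u):=V_k(\bar r+Su)$. By Lemma 2.2(c), $F(g)\ne0$ almost surely. In the three cases we choose, respectively,

$$(\tau,x)=\Bigl(\sqrt{\tfrac{\delta}{n+1}},\ \tfrac12\Bigr),\qquad\Bigl(\tfrac{\sqrt2\,\delta}{n+1},\ 1\Bigr),\qquad\Bigl(\tfrac{\delta}{\sqrt\pi N(n+1)},\ 1\Bigr).$$

Then $\mathbb EX_\tau(g)\le\delta x$ by Lemma 4.2, and $\beta e^x/\tau\le C_{n,\delta}$. By Markov's inequality, the event

$$\mathcal E:=\{F(g)\neq0,\ X_\tau(g)\le x\}$$

has probability at least $1-\delta$. We show that (5.4) holds on $\mathcal E$.

If $n<\mu$, this is Lemma 5.1. If $n\ge\mu$ and $A$ is nonsingular, then $r_{m+n}=0$. If $n\ge\mu$ and $A$ is singular, then $A^\mu$ is a linear combination of $A,\dots,A^{\mu-1}$. In this case $r_j=r_{\mu-1}$ for all $j\ge\mu-1$, and (5.4) follows from Lemma 5.1 with $\mu-1$ in place of $n$.

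Finally, neither $\mu$ nor $F$ changes under a shift of $A$, by Lemma 2.2(b). Hence $\mathcal E$ is the same for all shifts. □

**Corollary 5.3** *Let $n\ge1$ and $\Theta_n:=C_{n,\delta}\|S^{-1}\|\,\|r_n\|$. With probability at least $1-\delta$,*

$$\|r_{m+l}\|\le\Theta_n^{\lfloor l/n\rfloor}\,\|r_m\|\quad\text{for all } m,l\ge0 . \tag{5.5}$$

*If $\delta$ is replaced by $\delta/(n(n+1))$ in the definition of $\Theta_n$, then with probability at least $1-\delta$ the bound (5.5) holds for all $n\ge1$ simultaneously.*

*Proof.* Apply (5.4) repeatedly and use monotonicity. For the second statement, sum the failure probabilities over $n$. □

The second statement allows us to choose $n$ during the run. Two choices of $S$ are of particular interest.

If $r_0=\bar r+\sigma g$ with $\sigma>0$, then

$$\Theta_n=C_{n,\delta}\,\|r_n\|/\sigma .$$

This number is available at step $n$ without any knowledge of $A$. As an illustration, take case (C) with $r_0=g$ and $N=10^4$, so that $\|r_0\|\approx100$. For $n=49$ and $\delta=0.01$ we get $\Theta_n\approx1.6\cdot10^4\,\|r_n\|/\|r_0\|$. Outside an event of probability $0.01$, a gain of eight digits in the first 49 steps is thus followed by a gain of more than three digits in every later block of 49 steps.

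If $A$ is nonsingular, $b$ is given and the initial guess is $x_0=\bar x+\sigma g$, then $S=-\sigma A$. In this case

$$\|r_{m+n}\|\le\frac{C_{n,\delta}}{\sigma}\|r_n\|\,\|\hat x-x_m\|,\qquad\Theta_n=\frac{C_{n,\delta}}{\sigma}\|A^{-1}\|\,\|r_n\| .$$

Evaluating this $\Theta_n$ requires an upper bound on $\|A^{-1}\|$, but no spectral information.

## 6 Probable convergence curves

We now show that, up to polynomial factors, Theorem 5.2 describes all restrictions that a random start imposes. In this section $r_0=\bar r+\sigma g$, where $\sigma>0$ and $g$ is of type (C) or (R). In case (R) we take $\bar r$ real.

**Definition 6.1** *A convergence curve of length $d\ge2$ is a sequence $f$ with $1=f_0\ge f_1\ge\dots\ge f_{d-1}>f_d=0$. Its deceleration is*

$$\Delta(f):=\max\Bigl\{\frac{f_{m+n}}{f_mf_n}\ :\ m,n\ge0,\ m+n<d\Bigr\}\ \ge1 .$$

*We call $f$ probable at the noise level $\sigma$ if there exist a nonsingular matrix $A$, of any order, and a vector $\bar r$ such that, with probability at least $1/2$,*

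$$\tfrac12f_n\le\|r_n\|\le2f_n\quad\text{for } n=0,1,\dots,d . \tag{6.1}$$

To realize a given curve we use weighted shifts. It is an observation of Wallen (see [12]) that these can produce any submultiplicative sequence as the norms of their powers. We need a version for the Frobenius norm.

**Lemma 6.2** *Suppose that $t_1,\dots,t_{d-1}>0$ satisfy $t_{i+j}\le t_it_j/(3d)^2$ whenever $i+j<d$. Then there exists a real matrix $T$ of order at most $d^2$ with $T^d=0$,*

$$\|T^j\|_F^2=t_j\ \text{ for } 1\le j<d,\qquad\operatorname{trace}\bigl((T^i)^HT^j\bigr)=0\ \text{ for } 0\le i<j .$$

*Proof.* We construct blocks $T_k$ for $k=d-1,d-2,\dots,1$, in this order. The block $T_k$ acts on an orthonormal basis $e_0,\dots,e_k$ by $T_ke_k=0$ and $T_ke_i=(\omega_{i+1}/\omega_i)^{1/2}e_{i+1}$ for $i<k$. Its parameters are

$$\omega_0:=1,\qquad\omega_i:=\frac{t_i}{3d}\ \text{ for } 0<i<k,\qquad\omega_k:=t_k-\sum_{l=k+1}^{d-1}\|T_l^k\|_F^2 .$$

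We claim that $0<\omega_k\le t_k$ and

$$\|T_k^j\|_F^2\le t_j/d\quad\text{for } 1\le j<k . \tag{6.2}$$

The first claim follows from (6.2) for the blocks already constructed. For the second one, note that

$$\|T_k^j\|_F^2=\sum_{i=0}^{k-j}\frac{\omega_{i+j}}{\omega_i}.$$

The first term of this sum equals $t_j/(3d)$. The last term is at most $3d\,t_k/t_{k-j}\le t_j/(3d)$. There are fewer than $d$ other terms, each equal to $t_{i+j}/t_i\le t_j/(3d)^2$. This proves (6.2).

Since $\|T_k^k\|_F^2=\omega_k$ and $T_k^{k+1}=0$, the matrix $T:=T_1\oplus\dots\oplus T_{d-1}$ has the required norms. Different powers of $T$ have their nonzero entries on different diagonals, so the traces vanish. □

**Theorem 6.3** *Let $f$ be a convergence curve of length $d$, and let $0<\epsilon\le1/2$. Suppose that*

$$\sigma\le\frac{\epsilon^2}{7d^{5/2}\Delta(f)},\qquad N\ge\frac{3d^4}{\epsilon^3},\qquad\|\bar r\|^2+N\sigma^2=1 .$$

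*Then there exists an $N\times N$ matrix $A$ with all eigenvalues equal to one, real in case (R), such that with probability at least $1-\epsilon$,*

$$(1-\epsilon)f_n\le\|r_n\|\le(1+\epsilon)f_n\quad\text{for } n=0,1,\dots,d .$$

*Proof.* For $0\le j<d$ we define

$$a_j:=(1+\epsilon/d)^jf_j^{-2},\qquad\alpha_j:=a_j-a_{j-1},$$

where $a_{-1}:=0$. Then $\alpha_0=1$, and since $f$ is nonincreasing, $\epsilon a_j/(2d)\le\alpha_j\le a_j$. Let $L:=\lceil2d^2/\epsilon^3\rceil\le2.5\,d^2/\epsilon^3$ and $t_j:=1/(L\sigma^2\alpha_j)$. The assumption on $\sigma$ gives $t_0\ge2$ and, for $i+j<d$,

$$\frac{t_{i+j}}{t_it_j}=L\sigma^2\,\frac{\alpha_i\alpha_j}{\alpha_{i+j}}\le L\sigma^2\,\frac{2d}{\epsilon}\,\Delta(f)^2\le\frac1{(3d)^2}.$$

Let $T$ be the matrix of Lemma 6.2, and let $B\in\mathbf R^{N\times N}$ be the direct sum of $L$ copies of $T$ and a zero block. The zero block is nonempty, because $Ld^2<N$. A unitary change of basis, orthogonal in case (R), leaves the distribution of $g$ unchanged. We may therefore assume that $\bar r$ lies in the zero block, so that $B\bar r=B^H\bar r=0$. We set $A:=I-B$. Since $B^d=0$, we have $r_d=0$.

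Let $G$ be the Gram matrix of the vectors $\sqrt{\alpha_j}\,B^jr_0$, $0\le j<d$. Its entry $G_{00}=\|r_0\|^2$ has mean one and variance at most

$$4\sigma^2\|\bar r\|^2+2N\sigma^4\le4\sigma^2\le2/L .$$

The other entries are $G_{ij}=\sigma^2\sqrt{\alpha_i\alpha_j}\;g^H(B^i)^HB^jg$. By Lemma 6.2, $\mathbb E\,G=I$. A quadratic form $g^HMg$ with a real matrix $M$ has variance at most $2\|M\|_F^2$. Moreover, $\|(B^i)^HB^j\|_F^2\le Lt_it_j$ for $(i,j)\ne(0,0)$. Hence every entry of $G$ has variance at most $2/L$, and

$$\mathbb E\|G-I\|_F^2\le2d^2/L\le\epsilon^3 .$$

By Markov's inequality, $\|G-I\|\le\epsilon$ with probability at least $1-\epsilon$.

For $n<d$, the matrices $p(A)$ with $p\in\pi_n$ are exactly the sums $\sum_{j\le n}u_j\sqrt{\alpha_j}\,B^j$ with $\sum_{j\le n}u_j\sqrt{\alpha_j}=1$. Under this constraint the minimum of $\sum_j|u_j|^2$ is $1/a_n$. Thus $\|G-I\|\le\epsilon$ implies

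$$\frac{1-\epsilon}{a_n}\le\|r_n\|^2\le\frac{1+\epsilon}{a_n}.$$

Finally, $(1-\epsilon)f_n^2\le e^{-\epsilon}f_n^2\le1/a_n\le f_n^2$. □

Theorem 6.3 includes small perturbations of a fixed vector in a dimension polynomial in $d$. It also includes purely random initial residuals, for which $\bar r=0$ and $N=\sigma^{-2}$. Together with Theorem 5.2 it gives the following classification.

**Theorem 6.4** *Let $f$ be a convergence curve of length $d$, and let $g$ be of type (C).*

*(a) If $\sigma\Delta(f)\le1/(28\,d^{5/2})$, then $f$ is probable at the noise level $\sigma$.*

*(b) If $\sigma\Delta(f)>30\,d^{1/2}$, then $f$ is not probable at the noise level $\sigma$.*

*For $g$ of type (R) the same holds with $52\,d$ in place of $30\,d^{1/2}$.*

*Proof.* For (a), apply Theorem 6.3 with $\epsilon=1/2$ and $N=24d^4$. Here $N\sigma^2<1$, so a suitable $\bar r$ exists.

For (b), suppose that $f$ is probable, and let $m$ and $n$ attain the maximum in $\Delta(f)$. For $\delta=0.4$, the events (5.4) and (6.1) have a common point. At this point

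$$\tfrac12f_{m+n}\le4\,C_{n,0.4}\,f_nf_m/\sigma .$$

Hence $\sigma\Delta(f)\le8C_{n,0.4}$, and the claim follows from $n+1\le d$. □

For example, consider a curve of length 41 that falls to $10^{-12}$ in 20 steps and stays there for 20 more. By [10] it is possible with any nonzero eigenvalues. But $\Delta(f)\ge10^{12}$, so in case (C) it is not probable at any noise level above $2\cdot10^{-10}$, whatever the matrix.

**Remark 6.5** Theorem 6.4 also shows the limits of any prediction from residual norms. Suppose that the values $f_0,\dots,f_n$ satisfy $f_{i+j}\le Df_if_j$ for $i+j\le n$. For $k<d$, where $d>n$, let

$$\tilde f_k:=\min\{D^{j-1}f_{n_1}\cdots f_{n_j}\ :\ j\ge1,\ 0\le n_i\le n,\ n_1+\dots+n_j\le k\}.$$

Then $\tilde f$ continues the given values and $\Delta(\tilde f)\le D$. Thus $\tilde f$ is probable at the noise level $\sigma=1/(28d^{5/2}D)$. Repeated use of Theorem 5.2 at the steps $1,\dots,n$ yields the same expression as an upper bound, with $C_{n,\delta/n}/\sigma$ in place of $D$. For fixed $\delta$, the two constants differ by a factor polynomial in $d$.

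The curve $f_0,\dots,f_n,0$ is probable at the same noise level. Early residual norms can therefore guarantee fast convergence, but they cannot guarantee slow convergence.

## 7 Predictions from the spectral gap

We return to the matrices $Q_k$ of Section 3. The Schur complement identity in the next proof is the one used in [15, Section 6.4], following Elsner and He [6].

**Lemma 7.1** *Suppose that $0<\Theta<1$, $n\ge1$, and $\rho_{m+l}(v)\le\Theta^{\lfloor l/n\rfloor}\rho_m(v)$ for all $m,l\ge0$. Then $\phi_k\ge2(1-\Theta)/n$ for $k=1,\dots,d-1$.*

*Proof.* With $Q_0:=1$ we have

$$Q_k=\begin{bmatrix}Q_{k-1}\bigl(I-(1-c_k)e_ke_k^T\bigr)&-\overline s_kQ_{k-1}e_k\\ s_ke_k^T&c_k\end{bmatrix}.$$

Since $|s_k|^2/(1+c_k)=1-c_k$, the Schur complement of the last diagonal entry of $I+Q_k$ is $I+Q_{k-1}$. By induction, $Y:=(I+Q_k)^{-1}$ exists and has the leading block $(I+Q_{k-1})^{-1}$. As $Q_k$ is unitary, $Y+Y^H=I$. The last row of $(I+Q_k)Y=I$ reads

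$$Y_{k+1,j}=-\frac{s_k}{1+c_k}\,Y_{kj}\quad(j\le k),\qquad s_kY_{k,k+1}+(1+c_k)Y_{k+1,k+1}=1 .$$

If $Y_{kk}=1/2$, then $Y_{k,k+1}=-\overline{Y_{k+1,k}}=\overline s_k/(2+2c_k)$, and hence $Y_{k+1,k+1}=1/2$. Induction and (3.1) now give, for $i\ge j$,

$$|Y_{ji}|=|Y_{ij}|\le\tfrac12|s_j\cdots s_{i-1}|=\frac{\rho_{i-1}(v)}{2\rho_{j-1}(v)}\le\tfrac12\,\Theta^{\lfloor(i-j)/n\rfloor}.$$

The absolute row sums of $Y$ are therefore at most $n/(1-\Theta)$. Thus every eigenvalue $\lambda$ of $Q_k$ satisfies $|1+\lambda|\ge(1-\Theta)/n$, and the gap containing $-1$ has at least the stated length. □

**Theorem 7.2** *Under the general assumptions of Section 5, let $A$ be nonsingular, and let $\phi_k$ and $\gamma_k$ be formed from $v=Ar_0$, as in [15]. Fix $n\ge1$ and $0<\delta<1$, and define*

$$K:=C_{n,\delta}\,\kappa(A)\,\|S^{-1}\|\,\|r_0\| .$$

*With probability at least $1-\delta$, either $r_n=0$ or both of the following statements hold.*

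*(a) For $j=1,2,\dots$,*

$$\frac{\|r_{jn}\|}{\|r_0\|}\le\kappa(A)\,\bigl(5K\gamma_n^{-n}\bigr)^j .$$

*(b) If $n\phi_n^2\ge32\log(10K)$, then all gaps $\phi_k$, including the final gap $\phi$, are at least $1/n$.*

*If the gaps are formed from $v=r_0$, the same holds with $\kappa(A)$ replaced by one throughout.*

*Proof.* The vector $v=A\bar r+ASg$ is again of the form (5.1). We apply Corollary 5.3 to it. If $r_n\ne0$, then $n<d$, and by (3.2) the resulting factor satisfies

$$\Theta_n=C_{n,\delta}\|(AS)^{-1}\|\,\rho_n(v)\le K\,\frac{\rho_n(v)}{\|v\|}\le5K\gamma_n^{-n}.$$

Since $\|r_{jn}\|\le\|A^{-1}\|\rho_{jn}(v)$ and $\|v\|\le\|A\|\|r_0\|$, we obtain (a). Next, $\log\gamma_n=-\log\cos(\phi_n/4)\ge\phi_n^2/32$. The hypothesis of (b) therefore gives $\Theta_n\le1/2$, and Lemma 7.1 applies. The proof for $v=r_0$ is the same, without the factors $\|A\|$ and $\|A^{-1}\|$. □

By (a), the rate $\gamma_n^{-1}$ read off at step $n$ is valid for the whole run, up to the factor $(5K)^{1/n}$ per step. Part (b) excludes a later collapse of the gap. It does not assert that $\phi$ is close to $\phi_n$.

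## 8 Examples

**Example 8.1 (Sharpness of the constant)**

Let $n\ge1$ and $\delta\le1/2$. Let $A$ be diagonal of order $n+1$ with distinct eigenvalues $\lambda_j$, and let $r_0=g$. For the shift $z=\lambda_j$, all residuals from step $n$ on have the norm $|g_j|$. If (5.4) holds for all shifts with a constant $C$, then the choice $m=n$ gives $\min_j|g_j|\ge1/C$. For this event to have probability at least $1-\delta$, we need

$$\Pr\bigl(|g_1|<1/C\bigr)\le1-(1-\delta)^{1/(n+1)}\le\frac{1.39\,\delta}{n+1}.$$

The right hand side is below $0.35$, which forces $C>1$ in the Gaussian cases. For $0\le x\le1$, the probability of $|g_1|<x$ is at least $0.63\,x^2$ in case (C) and at least $0.68\,x$ in case (R). Hence

$$C\ge0.67\sqrt{(n+1)/\delta}\quad\text{in case (C)},\qquad C\ge0.48\,(n+1)/\delta\quad\text{in case (R)}.$$

In both Gaussian cases, the constant in Theorem 5.2, as a statement about all shifts, is optimal up to an absolute factor.

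**Example 8.2 (Prediction where worst-case bounds fail)**

Let $N\ge3$, $\eta>0$, $M>0$ and $A=I-T$, where

$$Te_j=\eta e_{j+1}\ \ (1\le j\le N-2),\qquad Te_{N-1}=Me_N,\qquad Te_N=0 .$$

Define $v$ by $v_N=1$ and $v_{N-j}=\eta^{1-j}/M$ for $1\le j<N$. Then $e_N^TT^jv=1$ for $0\le j<N$, so $e_N^Tp(A)v=1$ for all $p\in\pi_{N-1}$. Consequently,

$$\frac{\rho_{N-1}(v)}{\|v\|}\ge\frac1{\|v\|}\to1\quad\text{as } M\to\infty .$$

For large $M$, no bound that is valid for all initial residuals shows noticeable progress before step $N$. In particular, no polynomial in $\pi_{N-1}$ makes $\|p(A)\|$ small.

Now let $r_0=g$ and $a:=g_{N-2}/g_{N-1}$. Almost surely, the matrix $(T^2-\eta aT)/(1-\eta a)$ is defined and of the form $p(A)$ with $p\in\pi_2$. The last entry of $p(A)g$ vanishes, and therefore

$$\|r_2\|\le\eta^2\,\frac{1+|a|}{|1-\eta a|}\,\|g\| ,$$

uniformly in $M$. For small $\eta$ the factor $\Theta_2$ is thus small with high probability. After only two steps, Corollary 5.3 predicts $\|r_{2j}\|\le\Theta_2^{\,j}\|r_0\|$ for all $j$.

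## 9 Conclusions

Any nonincreasing convergence curve is possible for GMRES. Under a Gaussian perturbation of size $\sigma$ of the initial residual, the curves that remain probable are those with $f_{m+n}\le f_mf_n/\sigma$, up to factors polynomial in their length. Once the residual norm has fallen below $\sigma/C_{n,\delta}$, the run itself provides a bound on its further convergence, valid with probability at least $1-\delta$ for every matrix.

Several questions remain open. The dependence of $C_{n,\delta}$ on $n$ is sharp in the Gaussian cases when all shifts are treated together, but we do not know whether it is needed for a single matrix. The two thresholds in Theorem 6.4 differ by a factor of order $d^3$ in the complex case. Unlike in [10], we do not prescribe the eigenvalues together with the curve. Finally, our results concern exact arithmetic and do not cover rounding errors.
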